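# A SHORT PROOF OF GLESER'S MINIMAX THEOREM FOR A NORMAL MEAN VECTOR WITH UNKNOWN COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

Let $X$ be $p$-variate normal ($p\ge 3$) with unknown mean $\mu$ and unknown covariance matrix $\Sigma$, and let $W$ be an independent Wishart matrix with parameter $\Sigma$ and $n>p+1$ degrees of freedom. Gleser (1986) found a class of estimators of $\mu$ which dominate $X$ under any given positive definite quadratic loss. His proof uses Stein's normal identity and Haff's Wishart identity. It is shown here that neither is needed. When $W+(X-\mu)(X-\mu)'$ is held fixed, the cross term in the risk is evaluated by the fundamental theorem of calculus on a line segment. The same change of variables reduces Gleser's general unbiased estimate of risk difference to one integration by parts, under weak differentiability and integrability assumptions and with no boundary conditions.

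*AMS subject classifications.* Primary 62C20; secondary 62H12, 62J07.

*Key words and phrases.* Shrinkage estimation, unbiased estimate of risk difference, Wishart density, change of variables.

## 1. Introduction.

Let $X\sim N_p(\mu,\Sigma)$ and $W\sim\mathcal W_p(n,\Sigma)$ be independent, where $p\ge3$, $n>p+1$, and both $\mu$ and the positive definite matrix $\Sigma$ are unknown. Given a known positive definite matrix $Q$, an estimator $\delta=\delta(X,W)$ of $\mu$ has risk

$$
R(\delta;\mu,\Sigma)=\frac{E[(\delta-\mu)'Q(\delta-\mu)]}{\operatorname{tr}(Q\Sigma)}. \tag{1.1}
$$

It is classical that $\delta_0=X$, whose risk is identically 1, is minimax. Any estimator which dominates $\delta_0$ is therefore minimax too.

Stein (1956) showed that $\delta_0$ can be dominated when $Q=\Sigma=I_p$. For the risk (1.1) with unrestricted $\Sigma$, improved estimators were given by Berger et al. (1977), Gleser (1979) and Berger and Haff (1983). Gleser (1986) then proved two theorems. The first attaches to each sufficiently regular "seed" function an estimator with an unbiased estimate of risk difference. The second, deduced from the first, gives an explicit class of minimax estimators.

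Gleser's argument applies the Wishart identity of Haff (1979), which introduces $\Sigma^{-1}$, and then the normal identity of Stein (1981), which removes it. Haff's identity rests on Stokes' theorem over the cone of positive definite matrices and carries conditions at the boundary of that cone. For the verification of the regularity conditions, Gleser refers to Berger and Haff (1983). Later work on unknown $\Sigma$ uses the same pair of identities. Fourdrinier, Strawderman and Wells (2003) extend them to elliptical distributions. Chételat and Wells (2012) derive a Wishart identity from Stein's identity in $np$ dimensions and use it to treat $p>n$. Both papers concern the invariant loss $Q=\Sigma^{-1}$.

The proofs below use neither identity. They differentiate in $X$ while holding fixed the matrix $W+(X-\mu)(X-\mu)'$, so that the factor of the density which contains $\Sigma$ is a constant. The closest precedent known to the present writer is due to Cellier and Fourdrinier (1995). In a spherically symmetric model with residual vector $V$, they apply Stokes' theorem conditionally on the scalar $|X-\mu|^2+|V|^2$; see also Brandwein and Strawderman (2012, Section 4). The change of variables used here is a matrix version of that device.

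Section 2 introduces the change of variables and proves Gleser's first theorem. Section 3 proves his minimax theorem by one-variable calculus. It uses only the preliminaries (2.1)–(2.3) and can be read without the rest of Section 2. The estimators, the constant in the minimax theorem and the elementary bound (3.5) are Gleser's. What is new is the evaluation of the cross term in the risk.

## 2. The general identity.

It suffices to treat $Q=I_p$. Indeed, if $Q=TT'$, the risk (1.1) of $(T')^{-1}\delta(T'X,T'WT)$ at $(\mu,\Sigma)$ equals the risk of $\delta$, for $Q=I_p$, at $(T'\mu,T'\Sigma T)$.

Fix $(\mu,\Sigma)$ and write

$$
m=n-p-1>0,\qquad Z=X-\mu,\qquad z=x-\mu .
$$

The Euclidean norm is denoted by $|\cdot|$, and functions of $(x,w)$ inside an expectation are evaluated at $(X,W)$. An estimator $\delta=X-t(X,W)$ has finite risk exactly when $E|t|^2<\infty$, and then

$$
\operatorname{tr}(\Sigma)\,[R(\delta;\mu,\Sigma)-R(\delta_0;\mu,\Sigma)]=E|t|^2-2E[t'Z]. \tag{2.1}
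$$

The sample space is $\Omega=\mathbb R^p\times\{w:w>0\}$, with coordinates $x_i$ and $w_{ij}$, $i\le j$. The product of the normal and Wishart densities is

$$
f=C\,(\det w)^{m/2}\exp\{-\tfrac12\operatorname{tr}(\Sigma^{-1}s)\},\qquad s=w+zz', \tag{2.2}
$$

where $C$ is a constant. The map $(x,w)\mapsto(x,s)$ translates $w$ for each $x$, so it preserves Lebesgue measure. For fixed $s>0$, the point $x$ ranges over the ellipsoid $z's^{-1}z<1$. There $f$ is a constant multiple of $(\det w)^{m/2}$, which vanishes on the boundary of the ellipsoid.

Let $\partial_{ii}=\partial/\partial w_{ii}$ and $\partial_{ij}=\partial_{ji}=\frac12\,\partial/\partial w_{ij}$ for $i<j$. For a scalar function $a$, write $\partial a$ for the symmetric matrix $(\partial_{ij}a)$. The only matrix calculus needed is

$$
da(w)=\operatorname{tr}[(\partial a)\,dw],\qquad d\log\det w=\operatorname{tr}(w^{-1}dw),\qquad d(w^{-1})=-w^{-1}(dw)w^{-1}. \tag{2.3}
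$$

Now let $h:\Omega\to\mathbb R^p$ be a seed function, and define, following Gleser,

$$
g=wh,\qquad r_i=\sum_{j=1}^p\partial_{ij}g_j,\qquad t=h+\frac2m\,r. \tag{2.4}
$$

The symbols $\nabla$ and $\operatorname{div}$ refer to differentiation in $x$ with $w$ fixed, so that $\operatorname{div}g=\operatorname{tr}(w\nabla h)$. Let $D=(D_1,\dots,D_p)'$ be the gradient in $x$ with $s$ fixed. Since $w=s-zz'$, the chain rule gives

$$
Da=\nabla a-2(\partial a)z. \tag{2.5}
$$

In particular, by (2.2)–(2.4),

$$
Df=-mf\,w^{-1}z,\qquad \sum_{i=1}^pD_ig_i=\operatorname{div}g-2r'z. \tag{2.6}
$$

As usual, a function is called weakly differentiable if it and its first distributional derivatives are locally integrable.

**THEOREM 1** (Gleser, 1986, Theorem 1). *Suppose that $h$ is weakly differentiable on $\Omega$ and that $h'Z$, $r'Z$ and $\operatorname{div}g$ have finite expectations. If $\delta=X-t(X,W)$, with $t$ given by* (2.4), *has finite risk, then*

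$$
\operatorname{tr}(\Sigma)\,[R(\delta;\mu,\Sigma)-R(\delta_0;\mu,\Sigma)]
=E\Big[|t|^2-\frac{2}{n-p-1}\operatorname{tr}(W\nabla h)\Big].
$$

**PROOF.** By (2.2), $f\to0$ as $\det w\to0$, and also as $\operatorname{tr}s=\operatorname{tr}w+|z|^2\to\infty$. Hence, for $\varepsilon>0$, the function $\eta=\max(f-\varepsilon,0)$ is Lipschitz with compact support in $\Omega$, and $D\eta=1_{\{f>\varepsilon\}}Df$ almost everywhere. Integration by parts in the coordinates $(x,s)$ thus produces no boundary term, and (2.6) gives

$$
\int\eta\,(\operatorname{div}g-2r'z)=-\int g'D\eta=m\int_{\{f>\varepsilon\}}f\,h'z. \tag{2.7}
$$

Let $\varepsilon\downarrow0$. Dominated convergence yields

$$
E[\operatorname{div}g]=E[(mh+2r)'Z]=mE[t'Z].
$$

Substitute this in (2.1). $\square$

Gleser states his hypothesis by reference to the conditions for the Stein and Haff identities, each of which concerns one variable with the other fixed. The proof covers that formulation as well. Suppose that $h$ is weakly differentiable only in $x$ for almost every $w$, and in $w$ for almost every $x$. Suppose also that the terms of those identities, namely the three in Theorem 1 and $g'\Sigma^{-1}Z$, have finite expectations. Then $g'\nabla\eta$ and $g'D\eta$ are integrable, being dominated by $f|g'\Sigma^{-1}z|$ and $mf|h'z|$. By Fubini's theorem the two terms of (2.5) can be integrated by parts separately, and (2.7) is unchanged.

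## 3. The class of minimax estimators.

Let $b(w)$ be a positive, locally Lipschitz function on $\{w>0\}$. This includes the continuously differentiable functions considered by Gleser. By Rademacher's theorem $b$ is differentiable almost everywhere, and formulas involving its derivative are understood in that sense. Put

$$
U=\partial\log b,\qquad q=x'w^{-1}x,\qquad \phi=b/q .
$$

Gleser's estimators are

$$
\delta=X-t(X,W),\qquad t=\frac{\phi}{m}\,\{(m+2)w^{-1}x+2Ux\}. \tag{3.1}
$$

The point of the proof is that $t'z$ appears when $\phi f$ is differentiated along a ray. Fix $s>0$ and a unit vector $u$, and set

$$
x=\rho u,\qquad z=\rho u-\mu,\qquad w=s-zz'.
$$

The values $\rho>0$ for which $w>0$ form a bounded open interval $J=J(u,s)$, possibly empty: it is the part of the ray inside the ellipsoid $z's^{-1}z<1$. Since $\rho\,dx/d\rho=x$ and $\rho\,dw/d\rho=-(xz'+zx')$, formulas (2.3) give

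$$
\rho\frac{d\log f}{d\rho}=-m\,x'w^{-1}z,\qquad
\rho\frac{d\log q}{d\rho}=2+2x'w^{-1}z,\qquad
\rho\frac{d\log b}{d\rho}=-2x'Uz .
$$

Combining these and comparing with (3.1) shows that, for almost every $(\rho,u,s)$ with $\rho\in J$,

$$
\frac{d}{d\rho}\,(\rho^p\phi f)=\rho^{p-1}f\,\{(p-2)\phi-m\,t'z\}. \tag{3.2}
$$

Gleser's two conditions on $b$ are

$$
U'U\le w^{-2} \tag{3.3}
$$

in the positive semidefinite ordering, and

$$
b(w)\le c_0\,\lambda_{\min}(w),\qquad
c_0=\frac{2(p-2)m}{(m+4)^2}=\frac{2(p-2)(n-p-1)}{(n-p+3)^2}, \tag{3.4}
$$

where $\lambda_{\min}$ denotes the smallest eigenvalue. Condition (3.3) says that $|Ux|\le|w^{-1}x|$ for all $x$. The triangle inequality and (3.4) therefore give

$$
|t|^2\le\Big(\frac{m+4}{m}\Big)^2\phi^2\,|w^{-1}x|^2
\le\Big(\frac{m+4}{m}\Big)^2\frac{\phi^2q}{\lambda_{\min}(w)}
\le\frac{2(p-2)}{m}\,\phi . \tag{3.5}
$$

The middle inequality is strict unless $wx=\lambda_{\min}(w)x$. Such $x$ form a proper subspace whenever $w$ is not a multiple of $I_p$, so it is strict almost everywhere.

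**THEOREM 2** (Gleser, 1986, Theorem 2). *Let $p\ge3$ and $n>p+1$. If $b$ is positive and locally Lipschitz, and satisfies* (3.3) *almost everywhere and* (3.4), *then the estimator* (3.1) *has*

$$
R(\delta;\mu,\Sigma)<R(\delta_0;\mu,\Sigma)\qquad\text{for all }\mu\text{ and all }\Sigma>0 .
$$

*In particular, it is minimax.*

**PROOF.** Since $q\ge|x|^2/\operatorname{tr}w$ and $b\le c_0\operatorname{tr}w$,

$$
\phi\le c_0\,(\operatorname{tr}w)^2/|x|^2. \tag{3.6}
$$

Because $p\ge3$ and $X$ has a bounded density, $E|X|^{-2}<\infty$. Hence $E\phi<\infty$ by independence. By (3.5), $E|t|^2<\infty$, and so $E|t'Z|<\infty$. Polar coordinates for $x$, Fubini's theorem and (3.2) now give

$$
E[(p-2)\phi-m\,t'Z]=\int_{s>0}\int_{|u|=1}\Big[\int_J\frac{d}{d\rho}(\rho^p\phi f)\,d\rho\Big]\,du\,ds, \tag{3.7}
$$

where $du$ is surface measure and the inner integral converges absolutely for almost every $(u,s)$.

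The function $\rho^p\phi f$ is locally Lipschitz on $J$. By (2.2), (3.6) and $\operatorname{tr}w\le\operatorname{tr}s$, there is a constant $K(s)$ such that

$$
0\le\rho^p\phi f\le K(s)\,\rho^{p-2}(\det w)^{m/2}.
$$

At each endpoint of $J$, either $\rho=0$ or $\det w=0$. Thus $\rho^p\phi f$ tends to zero at both endpoints, and the inner integral in (3.7) vanishes. It follows that $E[t'Z]=(p-2)E\phi/m$. By (2.1) and the strict form of (3.5),

$$
\operatorname{tr}(\Sigma)\,[R(\delta;\mu,\Sigma)-R(\delta_0;\mu,\Sigma)]
=E\Big[|t|^2-\frac{2(p-2)}{m}\,\phi\Big]<0. \qquad\square
$$

The last display is the formula of Theorem 1 for the seed $h=\phi\,w^{-1}x$, for which $r=h+\phi Ux$ and $\operatorname{div}g=(p-2)\phi$. The direct proof also shows the role of the two dimension assumptions: $p\ge3$ removes the endpoint term at the origin, and $n>p+1$ removes it on the boundary of the ellipsoid.

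Both of Gleser's examples satisfy the hypotheses of Theorem 2 when $0<c\le c_0$. The first is $b=c\lambda_{\min}(w)$. This function is Lipschitz, although it is not differentiable on the null set where the smallest eigenvalue is multiple. Off that set $U=vv'/\lambda_{\min}(w)$, where $v$ is a corresponding unit eigenvector, so

$$
U'U=vv'/\lambda_{\min}^2(w)\le w^{-2}.
$$

The second is $b=c/\operatorname{tr}(w^{-1})$, which is at most $c\lambda_{\min}(w)$. Here $U=w^{-2}/\operatorname{tr}(w^{-1})$, and (3.3) follows on diagonalizing $w$.
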